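# Satterthwaite's Approximation Crosses the True Distribution Function Exactly Twice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sign of the error in Satterthwaite's approximation. Consider a sum of independent Gamma variables with arbitrary shapes and with scales not all equal. We prove that its distribution function meets any Gamma distribution function at most twice, and meets the moment-matched one exactly twice. Beyond the upper crossing point the approximate $p$-value is too small, by a strictly increasing factor. The proof attaches a local shape parameter to the sum and shows, through the convexity of the lower Gamma–Mills ratio, that this parameter decreases. We also locate the crossing points and apply the results to chi-square tests and variance ratios.

## 1. Introduction

Satterthwaite's approximation replaces a weighted sum of independent chi-square variables by the Gamma variable with the same mean and variance. Introduced by Welch (1938) and Satterthwaite (1946), it still supplies critical values for many quadratic-form statistics; Bodenham and Adams (2016) compare it with its competitors. Recently, Bailly, Rapin, Swan and von Sachs (2026) used Stein's method to bound its error in the Wasserstein, Zolotarev and Kolmogorov distances.

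A distance does not say whether a test rejects too often or too rarely. We therefore ask *where the approximate tail probability is too small, and how often the error can change sign*. Matching two moments forces at least two sign changes, and the approximating tail is eventually too light because the matched scale is smaller than the largest scale. We know of no earlier upper bound on the number of sign changes.

The closest work concerns comparisons with equal means. Diaconis and Perlman (1990) proved that the distribution function of a weighted sum of i.i.d. Gamma variables crosses that of the equally weighted sum exactly once. They conjectured the same whenever one weight vector majorizes the other. Yu (2017) proved this for shapes at least one and disproved it for every smaller shape, including the shape $1/2$ of $\chi^2_1$. These results do not cover Satterthwaite's approximation, whose shape is strictly smaller than the total shape of the summands.

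A second line of work compares tails by interpolating between weight vectors (Székely and Bakirov, 2003; Roosta-Khorasani and Székely, 2015; Hallman, 2024). It gives inequalities outside a central region, but does not count crossings inside it. We use its interpolation idea, and Hallman's link between fixed-variance comparisons and inflection points, only to locate the crossings.

We now fix notation. Let $\mathcal G_{a,b}$ be the Gamma law with shape $a$ and scale $b$, with density $p_{a,b}$ and distribution function $P_{a,b}$. A bar denotes a survival function. Throughout,
$$W=\sum_{i=1}^N G_i,\qquad G_i\sim\mathcal G_{\alpha_i,\beta_i}\ \text{independent},$$
and **the scales $\beta_i$ are not all equal**. We write $F$ and $f$ for the distribution function and density of $W$, and set
$$\mu=\sum_i\alpha_i\beta_i,\qquad \sigma^2=\sum_i\alpha_i\beta_i^2,\qquad A=\sum_i\alpha_i,\qquad \beta_*=\max_i\beta_i,\qquad \alpha_*=\sum_{i:\,\beta_i=\beta_*}\alpha_i .$$
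The Satterthwaite approximation is $U\sim\mathcal G_{\alpha,\beta}$ with $\alpha=\mu^2/\sigma^2$ and $\beta=\sigma^2/\mu$. Note that $\alpha<A$ and $\beta<\beta_*$.

The paper makes two contributions. First, we define a local shape parameter of $W$ at each point $x>0$ and prove that it decreases strictly from $A$ to $\alpha_*$. The key ingredient is the lower Gamma–Mills ratio, from which Bailly et al. (2026) build their Stein kernels.

Second, we deduce that there are two points $0<x_1<x_2$ such that
$$\mathbb P[W>x]>\mathbb P[U>x]\quad\text{on }(0,x_1)\cup(x_2,\infty),\qquad \mathbb P[W>x]<\mathbb P[U>x]\quad\text{on }(x_1,x_2).$$
The ratio of the two tails increases strictly on $[x_2,\infty)$. If $\sigma\ge3\beta_*$, the two points lie within $4\beta_*$ of $\mu-\sigma$ and $\mu+\sigma$. In contrast with Yu's theorem, no condition on the shapes is needed.

Section 2 introduces the local shape. Section 3 proves the crossing theorems, and Section 4 gives statistical consequences. Section 5 lists open questions, and Appendix A contains the proofs for Section 2.

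## 2. Osculating Gamma distributions on the positive real line

For $a>0$ and $z\in\mathbb R$, put
$$M_a(z)=\int_0^1t^{a-1}e^{z(1-t)}\,dt,\qquad H(a,s)=M_a(a-s).$$
For $z>0$, $M_a$ is the lower Gamma–Mills ratio of Bailly et al. (2026, Lemma 2.4), who noted this representation and the positivity of its derivatives. For every real $\rho$,
$$\int_0^xt^{a-1}e^{-\rho t}\,dt=x^ae^{-\rho x}M_a(\rho x).\tag{2.1}$$

**Lemma 2.1.** *The function $M_a$ maps $\mathbb R$ onto $(0,\infty)$, has $M_a'>0$ and $M_a''>0$, and satisfies*
$$zM_a'(z)=1+(z-a)M_a(z),\qquad z^2M_a''(z)=\{(z-a)^2+a\}M_a(z)+z-a-1.\tag{2.2}$$
*For each real $s$, the map $a\mapsto H(a,s)$ has negative derivative and sends $(0,\infty)$ onto $(0,\infty)$.*

The density $f$ is positive and smooth on $(0,\infty)$. Set
$$m(x)=\frac{F(x)}{xf(x)},\qquad s(x)=1+\frac{xf'(x)}{f(x)},\qquad\text{so that}\qquad xm'=1-sm.\tag{2.3}$$

**Definition 2.2.** The *local shape* of $W$ at $x>0$ is the unique $\theta(x)>0$ such that $H(\theta(x),s(x))=m(x)$. For $a>0$, the *matched rate* $r_a(x)$ is the unique real number such that $M_a(xr_a(x))=m(x)$.

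Both functions are smooth by the implicit function theorem. By (2.1), $\theta(x)$ is the shape $a$ of the unique function $t\mapsto c\int_0^ty^{a-1}e^{-\rho y}dy$ that agrees with $F$ to second order at $x$. For a single Gamma variable, $\theta$ would be constant and equal to its shape. One may thus regard $2\theta(x)$ as a local number of degrees of freedom.

**Lemma 2.3.** *Let $a,c>0$, $\rho\in\mathbb R$ and $G(t)=c\int_0^ty^{a-1}e^{-\rho y}dy$. For every $t>0$,*
$$\operatorname{sgn}r_a'(t)=\operatorname{sgn}\{a-tr_a(t)-s(t)\}=\operatorname{sgn}\{\theta(t)-a\},\tag{2.4}$$
$$\operatorname{sgn}(F/G)'(t)=\operatorname{sgn}\{\rho-r_a(t)\}.\tag{2.5}$$

The next theorem is the core of the paper.

**Theorem 2.4.** *We have $\theta'(x)<0$ for every $x>0$. Moreover, $\theta(0+)=A$ and $\theta(\infty)=\alpha_*$.*

The passage from a monotone osculating parameter to a global crossing bound is in the spirit of the Tait–Kneser theorem; see Ghys, Tabachnikov and Timorin (2013). To locate the crossings we need one more tool.

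**Proposition 2.5.** *Let $X$ be a finite sum of independent Gamma variables, with total shape greater than $3$ and all scales at most $b$. Let $q$, $\mu_X$ and $\sigma_X^2$ be its density, mean and variance. There are $0<\xi_1<\xi_2$ such that $q''\le0$ on $[\xi_1,\xi_2]$ and $q''\ge0$ elsewhere, and*
$$\mu_X-\sigma_X-b\le\xi_1<\xi_2\le\mu_X+\sigma_X .$$
*If $\sigma_X^2\ge2b^2$, then also*
$$\xi_1\le\mu_X-\sqrt{\sigma_X^2-b^2},\qquad \xi_2\ge\mu_X-b+\sqrt{\sigma_X^2-b^2}.$$

## 3. Crossing theorems for sums of independent Gamma variates

We first compare $W$ with an arbitrary Gamma law.

**Theorem 3.1.** *Let $a,b>0$ and $P=P_{a,b}$. The equation $F(x)=P(x)$ has at most two solutions in $(0,\infty)$, and at most one unless $\alpha_*<a<A$. If it has two solutions $x_1<x_2$, then:*

1. *$F<P$ on $(0,x_1)\cup(x_2,\infty)$, and $F>P$ on $(x_1,x_2)$;*
2. *$F/P$ is strictly increasing on $(0,x_1]$, and $\overline F/\overline P$ is strictly increasing on $[x_2,\infty)$.*

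*Proof.* Put $\rho=1/b$, $p=p_{a,b}$ and $R=F/P$. By Theorem 2.4 and (2.4), $r_a$ increases strictly while $\theta>a$ and decreases strictly afterwards. Hence $I=\{t:r_a(t)>\rho\}$ is either empty or an interval $(y_1,y_2)$ with $0\le y_1<y_2\le\infty$, and $r_a=\rho$ at no more than two points. By (2.5), $R$ decreases strictly on $I$ and increases strictly on each component of its complement. Also $R(\infty)=1$.

If $I$ is empty, then $R<1$ everywhere. If $y_2=\infty$, then $R>1$ on $I$, so there is at most one solution. If $y_2<\infty$, then $R<1$ on $[y_2,\infty)$, and there is at most one solution in each of $(0,y_1]$ and $(y_1,y_2)$. Two solutions therefore force
$$0<x_1<y_1<x_2<y_2<\infty .$$
In that case $r_a$ has an interior maximum, at which $\theta=a$, so $\alpha_*<a<A$. Assertion 1 and the first half of assertion 2 follow from the monotonicity of $R$.

For the second half it suffices to show that $f/p<\overline F/\overline P$ on $(x_2,\infty)$. On $(x_2,y_2]$ we have $R'\le0$, so
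$$f/p\le R<1<\overline F/\overline P .$$
For $t\ge y_2$ we have $r_a'(t)<0$ and $r_a(t)\le\rho$. By (2.4), $s(t)>a-tr_a(t)\ge a-\rho t$. Since $t\{\log(f/p)\}'(t)=s(t)-a+\rho t$, the ratio $f/p$ increases strictly on $[y_2,\infty)$. Integrating over $(t,\infty)$ gives $\overline F(t)>\{f(t)/p(t)\}\overline P(t)$. ∎

For $a=A$ this contains the single crossing of Diaconis and Perlman with the equally weighted sum. It also shows that a Gamma law fitted to two quantiles of $W$ underestimates every tail probability beyond the larger one. We now turn to moment matching.

**Theorem 3.2.** *The functions $F$ and $P_{\alpha,\beta}$ agree at exactly two points $0<x_1<x_2$, and assertions 1 and 2 of Theorem 3.1 hold. In particular, $\mathbb P[W>x]/\mathbb P[U>x]$ increases strictly from $1$ to $\infty$ on $[x_2,\infty)$. Moreover,*
$$x_2\le\mu+\beta_*+2\beta+\sqrt{\sigma^2+\beta_*^2+2\beta^2},\tag{3.1}$$
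*and, if $\sigma\ge3\beta_*$,*
$$|x_1-(\mu-\sigma)|\le4\beta_*,\qquad|x_2-(\mu+\sigma)|\le4\beta_* .\tag{3.2}$$

*Proof.* Let $D=F-P_{\alpha,\beta}$. Moment matching gives
$$\int_0^\infty D(t)\,dt=\int_0^\infty tD(t)\,dt=0.\tag{3.3}$$
If $D$ changed sign at most once, then $(t-t_0)D(t)$ would have constant sign and zero integral for some $t_0\ge0$. This would force $D\equiv0$, contradicting Theorem 3.1. So $D$ has exactly two zeros. The tail ratio diverges because $\beta<\beta_*$.

To locate the zeros, let $\psi_1(z)=\sum_i\alpha_i\log(1+\beta_iz)$ and $\psi_0(z)=\alpha\log(1+\beta z)$ be the Laplace exponents of $W$ and $U$. Put $c_i=\alpha_i\beta_i(\beta_i-\beta)^2$. We have
$$\frac1{1+\beta_iz}-\frac1{1+\beta z}=-\frac{(\beta_i-\beta)z}{(1+\beta z)^2}+\frac{(\beta_i-\beta)^2z^2}{(1+\beta z)^2(1+\beta_iz)} .$$
Multiply by $\alpha_i\beta_i$, sum, use $\sum_i\alpha_i\beta_i(\beta_i-\beta)=0$, and integrate from $0$ to $z$. This gives
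$$\psi_1(z)-\psi_0(z)=z^3\sum_ic_i\int_0^1\frac{v^2\,dv}{(1+v\beta z)^2(1+v\beta_iz)} .$$

For $t\in[0,1]$, let $W_t$ have Laplace exponent $t\psi_1+(1-t)\psi_0$. It is a sum of independent Gamma variables with mean $\mu$ and variance $\sigma^2$. Let $Y_i=\beta_iE_1+\beta E_2+\beta E_3$, where the $E_j$ are standard exponentials, independent of each other and of $W_t$. Write $q_{i,t,v}$ for the density of $W_t+vY_i$.

The Laplace transform of $D$ is
$$\frac{e^{-\psi_1}-e^{-\psi_0}}z=-\frac{\psi_1-\psi_0}z\int_0^1e^{-t\psi_1-(1-t)\psi_0}\,dt .$$
Hence, for almost every $x$,
$$D(x)=-\sum_ic_i\int_0^1\!\!\int_0^1v^2\,q_{i,t,v}''(x)\,dv\,dt.\tag{3.4}$$
Fubini's theorem applies because $v^2\|q''_{i,t,v}\|_{L^1}$ is at most the $L^1$ norm of the second derivative of the density of $Y_i$, which is finite.

Proposition 2.5 applies to each $X=W_t+vY_i$ with $b=\beta_*$, and
$$\mu\le\mu_X\le\mu+\beta_*+2\beta,\qquad\sigma^2\le\sigma_X^2\le\sigma^2+\beta_*^2+2\beta^2 .$$
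By (3.4) and continuity, $D\le0$ beyond the right-hand side of (3.1). Since $D>0$ on $(x_1,x_2)$, this proves (3.1).

If $\sigma\ge3\beta_*$, then $\sigma_X\le\sigma+\beta_*/2$ and $\sqrt{\sigma_X^2-\beta_*^2}\ge\sigma-\beta_*/3$. For every such $X$, the points $\xi_1$ and $\xi_2$ therefore lie in the disjoint intervals
$$J_1=\big[\mu-\sigma-\tfrac32\beta_*,\ \mu-\sigma+\tfrac{10}3\beta_*\big],\qquad J_2=\big[\mu+\sigma-\tfrac43\beta_*,\ \mu+\sigma+\tfrac72\beta_*\big].$$
By (3.4), $D\ge0$ between these intervals, and $D\le0$ to the left of $J_1$ and to the right of $J_2$. Thus $x_1\in J_1$ and $x_2\in J_2$, which gives (3.2). ∎

The sign pattern survives passage to *generalized Gamma convolutions*, the weak limits of finite sums of independent Gamma variables. This class contains infinite chi-square series with positive weights, as well as the lognormal and inverse Gaussian laws (Bondesson, 1992).

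**Corollary 3.3.** *Let $K$ be the distribution function of a generalized Gamma convolution, and $P$ a Gamma distribution function. Then $K-P$ changes sign at most twice. If $K\ne P$ and the two laws have the same mean and variance, it changes sign exactly twice, in the order $-,+,-$.*

*Proof.* A Gamma law is itself a limit of sums with unequal scales, so $K$ is a weak limit of functions $F$ as above. Suppose $K-P$ takes the signs $+,-,+$ at three increasing points. By right-continuity we may take them to be continuity points of $K$. Some $F-P$ then takes the same signs, contradicting Theorem 3.1. The second claim follows from (3.3) as before. ∎

*Remark 3.4 (Densities can cross more often).* One cannot prove Theorem 3.2 by showing that the densities cross three times. Take $N=2$ and $\alpha_1+\alpha_2<1$. By Theorem 3.2, $f-p_{\alpha,\beta}$ takes the signs $-,+,-,+$ at some points $t_1<\dots<t_4$. For small $c\in(0,t_1)$, the same holds for $W+c$ and its own Satterthwaite approximation. That difference is also negative on $(0,c)$ and tends to $+\infty$ at $c+$, so it has at least five sign changes.

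Now replace $c$ by an independent $\mathcal G_{n,c/n}$ variable. Both densities converge in $L^1$ as $n\to\infty$, so five sign changes persist for a sum of three Gamma variables.

## 4. Satterthwaite tests

In this section $W=\sum_j\lambda_j\chi^2_{k_j}$, with independent terms, integers $k_j\ge1$, and positive weights that are not all equal. Thus every shape is at least $1/2$.

### 4.1. The critical level

The Satterthwaite test of nominal level $\varepsilon$ rejects when $W$ exceeds the upper $\varepsilon$-quantile of $U$. Let $\mathrm{size}(\varepsilon)$ be its true rejection probability, and put $\varepsilon_j=\mathbb P[U>x_j]$. We call $\varepsilon_2$ the *critical level*.

**Corollary 4.1.** *The test is liberal, meaning $\mathrm{size}(\varepsilon)>\varepsilon$, for $\varepsilon<\varepsilon_2$. It is conservative for $\varepsilon_2<\varepsilon<\varepsilon_1$. The ratio $\mathrm{size}(\varepsilon)/\varepsilon$ increases strictly from $1$ to $\infty$ as $\varepsilon$ decreases from $\varepsilon_2$ to $0$. Whatever the weights and their number, $\varepsilon_2>2\cdot10^{-4}$.*

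*Proof.* Only the last claim needs proof. Since $\beta_*^2/2\le\sigma^2=\alpha\beta^2$, we have $\beta\le\beta_*\le\beta\sqrt{2\alpha}$, and so $\alpha\ge1/2$. By (3.1),
$$x_2/\beta\le\alpha+\sqrt{2\alpha}+2+\sqrt{3\alpha+2}\le x:=\alpha+d,\qquad d:=\sqrt{10\alpha}+3 .$$
Hence $\varepsilon_2\ge\overline P_{\alpha,1}(x)=x^\alpha e^{-x}\,\overline M(x)/\Gamma(\alpha)$, where $\overline M(x)=\int_1^\infty t^{\alpha-1}e^{-x(t-1)}dt$. As in (2.2),
$$0\le x^2\overline M''(x)=(d^2+\alpha)\overline M(x)-(d-1).$$

Write $d/\alpha=y:=\eta+0.3\eta^2$ with $\eta=\sqrt{10/\alpha}$. Comparing derivatives in $\eta$ shows that $y-\log(1+y)\le\eta^2/2$. Therefore $x^\alpha e^{-x}\ge(\alpha/e)^\alpha e^{-5}$. Stirling's bound $\Gamma(\alpha)\le\sqrt{2\pi/\alpha}\,(\alpha/e)^\alpha e^{1/(12\alpha)}$ now yields
$$\varepsilon_2\ge\frac{e^{-31/6}}{\sqrt{2\pi}}\cdot\frac{\sqrt\alpha\,(d-1)}{d^2+\alpha}.$$
The last fraction exceeds $1/10$, because
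$$10\sqrt\alpha\,(d-1)-d^2-\alpha=(10\sqrt{10}-11)\alpha+(20-6\sqrt{10})\sqrt\alpha-9>0$$
for $\alpha\ge1/2$. Thus $\varepsilon_2>2.2\cdot10^{-4}$. ∎

### 4.2. Sums with no dominant term

Let $\Phi$ be the standard normal distribution function, so that $\overline\Phi(1)\approx0.159$.

**Corollary 4.2.** *There is an absolute constant $C$ such that $|\varepsilon_2-\overline\Phi(1)|\le C\beta_*/\sigma$.*

*Proof.* We may assume $\sigma\ge3\beta_*$. By the Berry–Esseen theorem, $(U-\mu)/\sigma$ is within Kolmogorov distance $O(\alpha^{-1/2})$ of the standard normal law. Since $\alpha^{-1/2}=\beta/\sigma\le\beta_*/\sigma$, the claim follows from (3.2). ∎

*Remark 4.3.* In the regimes of Bailly et al. (2026, Section 4), and in their notation, the ratio $\beta_*/\sigma$ is

- $O(n^{-1/2})$ for pooled variances and for sample variances of Gaussian time series;
- $O((nd)^{-1/2})$ for Wishart traces;
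- $O(q^{-1/2})$ for repeated-measures designs.

In each case the test is eventually either exact or liberal at *every* level below $15\%$. This holds however close the weights are to one another.

### 4.3. Variance ratios

Let $V\sim\chi^2_k$ be independent of $W$ and $U$. Replacing $W/V$ by $U/V$ is the $F$-approximation used in analysis of variance (Box, 1954). Put $\Delta(x)=\mathbb P[W/V\le x]-\mathbb P[U/V\le x]$.

**Corollary 4.4.** *The function $\Delta$ is negative near $0$. On $(0,\infty)$ it has no zero if $k\le2$, exactly one if $k\in\{3,4\}$, and exactly two if $k\ge5$. It changes sign at each zero. The $F$-approximation is therefore liberal at all sufficiently small levels, except for $k\in\{3,4\}$, where it is conservative.*

*Proof.* With $D$ as in (3.3), $\Delta(x)$ has the sign of
$$L(x)=\int_0^\infty D(t)\,t^{k/2-1}e^{-t/(2x)}\,dt .$$
This is negative for small $x$, since $D<0$ on $(0,x_1)$. A Laplace transform has no more real zeros, counted with multiplicity, than its integrand has sign changes (Pólya and Szegő, 1976, Part V, Chapter 1). So $L$ has at most two.

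If $\varphi$ is strictly convex and $D\varphi$ is integrable, then $\int D\varphi<0$. To see this, subtract from $\varphi$ its chord through $x_1$ and $x_2$, and use (3.3).

For $k\le2$ the kernel $t^{k/2-1}e^{-t/(2x)}$ is strictly convex in $t$, so $L<0$. For $k=3$ we have $L(x)\to\int D(t)t^{1/2}dt>0$ as $x\to\infty$. For $k=4$ we have $2xL(x)\to-\int D(t)t^2dt>0$. In these two cases the number of zeros is odd, hence equal to one. For $k\ge5$, the variables $W/V$ and $U/V$ have the same finite mean and variance, which forces two sign changes. ∎

## 5. Outlook

Three questions remain open. First, Corollaries 4.1 and 4.2 place the infimum of the critical level over all chi-square sums between $2\cdot10^{-4}$ and $\overline\Phi(1)$. We have not optimized the lower bound, and we do not know whether the test is always liberal at the $1\%$ level.

Second, the example in Remark 3.4 uses a shape below $1/2$. The densities may still cross exactly three times for chi-square sums.

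Third, Theorem 2.4 uses only the convexity of $M_a$, although all its derivatives are positive. The higher derivatives might control the crossings of approximations that match more moments.

## Appendix A. Proofs from Section 2

Put $u_i=1/\beta_i$. We use two standard identities, valid for every finite sum of independent Gamma variables. The first is
$$f(t)=Ct^{A-1}\,\mathbb E[e^{-tS}],\qquad S=\sum_iu_i\Theta_i,\tag{A.1}$$
where $C>0$ and $\Theta$ is Dirichlet with parameters $(\alpha_i)$. It follows from the substitution $y_i=t\Theta_i$ in the convolution integral. The second is
$$tf(t)=\sum_i\alpha_iT_i(t),\qquad T_i(t)=\int_0^te^{-u_i(t-y)}f(y)\,dy,\tag{A.2}$$
which follows by differentiating the Laplace transform of $f$. Equations of type (A.2) were used by Sato and Yamazato (1978) to study the shape of self-decomposable densities.

**Proof of Lemma 2.1.** The signs of $M_a'$ and $M_a''$, and the limits of $M_a$ at $\pm\infty$, are clear from the integral. Integrating the derivative of $t^ae^{z(1-t)}$ over $(0,1)$ gives the first identity in (2.2). Differentiating it and substituting back gives the second. Finally,
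$$H(a,s)=\int_0^1t^{-1}e^{a(\log t+1-t)}e^{-s(1-t)}\,dt,$$
and $\log t+1-t<0$ on $(0,1)$. Thus $\partial_aH<0$, with $H\to\infty$ as $a\downarrow0$ and $H\to0$ as $a\to\infty$. ∎

**Proof of Lemma 2.3.** Put $\zeta(t)=tr_a(t)$, so that $M_a(\zeta)=m$. By (2.3) and (2.2),
$$t\zeta'M_a'(\zeta)=1-sm,\qquad\zeta M_a'(\zeta)=1+(\zeta-a)m .$$
Subtracting gives $t^2M_a'(\zeta)\,r_a'=(a-\zeta-s)\,m$. Next, $a-s-\zeta$ has the sign of
$$M_a(a-s)-M_a(\zeta)=H(a,s)-H(\theta,s),$$
which is the sign of $\theta-a$. This proves (2.4). By (2.1),
$$t\{\log(F/G)\}'(t)=\frac1{M_a(tr_a(t))}-\frac1{M_a(t\rho)},$$
which proves (2.5). ∎

**Proof of Theorem 2.4.**

*Step 1: $\theta<A$ and $\theta(0+)=A$.* By (A.1), $f(t)=t^{A-1}\ell(t)$, where $\ell$ is smooth on $[0,\infty)$. It is strictly log-convex, because $S$ is not constant. Since $s(x)=A+x\ell'(x)/\ell(x)$, the tangent-line inequality for $\log\ell$ gives
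$$m(x)=\int_0^1t^{A-1}\frac{\ell(xt)}{\ell(x)}\,dt>\int_0^1t^{A-1}e^{(A-s(x))(1-t)}\,dt=H(A,s(x)).$$
Hence $\theta(x)<A$. As $x\downarrow0$, we have $s(x)\to A$ and $m(x)\to1/A=H(A,A)$, so $\theta(x)\to A$.

*Step 2: the sign of $\theta'$.* Put $z=\theta-s$, so that $m=M_\theta(z)$. By (2.3) and (2.2), $xm'=zM_\theta'(z)$, where the prime on $M_\theta$ refers to $z$. Differentiating $m=H(\theta,s)$ therefore gives
$$\partial_aH(\theta,s)\,\theta'=M_\theta'(z)\,(s'+z/x).$$
Thus $\theta'(x)<0$ if and only if $xs'(x)+z(x)>0$.

*Step 3: if $\theta(t)\ge\theta(x)$ for all $t\in(0,x)$, then $\theta'(x)<0$.* Replacing $W$ by $W/x$, we may assume $x=1$. Put
$$a=\theta(1),\qquad s_1=s(1),\qquad\rho=a-s_1=r_a(1),\qquad G(t)=f(1)\int_0^ty^{a-1}e^{\rho(1-y)}\,dy .$$
Then $G(1)=f(1)M_a(\rho)=F(1)$. By hypothesis and (2.4), $r_a\le\rho$ on $(0,1]$. By (2.5), $F/G$ is nondecreasing there, so $F\le G$ on $(0,1]$.

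Let $z_i=\rho-u_i$. In $T_i(1)$, write $f=G'+(F-G)'$ and integrate the second term by parts. Since $F-G$ vanishes at $0$ and at $1$,
$$T_i(1)=f(1)M_a(z_i)+\delta_i,\qquad\delta_i=u_i\int_0^1e^{-u_i(1-y)}\{G(y)-F(y)\}\,dy\ge0.\tag{A.3}$$

We now apply to both sides of (A.2) the linear functional
$$\Lambda h=h''(1)-2s_1h'(1)+(s_1^2+a)h(1).$$
Note that $f'(1)=(s_1-1)f(1)$. For $h(t)=tf(t)$ we have $h'=sf$, so
$$\Lambda h=f(1)\{s'(1)+a-s_1\}=f(1)\{s'(1)+\rho\}.$$
On the other side, $T_i'=f-u_iT_i$ and $u_i+s_1=a-z_i$. Hence
$$\begin{aligned}\Lambda T_i&=\{(z_i-a)^2+a\}T_i(1)+(z_i-a-1)f(1)\\&=f(1)\,z_i^2M_a''(z_i)+\{(z_i-a)^2+a\}\,\delta_i,\end{aligned}$$
where the second line uses (A.3) and (2.2). We obtain
$$s'(1)+\rho=\sum_i\alpha_i\Big[z_i^2M_a''(z_i)+\{(z_i-a)^2+a\}\frac{\delta_i}{f(1)}\Big].$$
Every term is nonnegative. The scales are not all equal, so some $z_i\ne0$ and the sum is positive. By Step 2, $\theta'(1)<0$.

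*Step 4: monotonicity.* Fix $x_0>0$. By Step 1, $\theta$ attains its infimum over $(0,x_0]$ at some point $x$ of that interval. By Step 3, $\theta'(x)<0$, which is possible only if $x=x_0$. Hence $\theta'(x_0)<0$.

*Step 5: the limit at infinity.* Put $u=1/\beta_*$, and let $Y$ be the sum of the $G_i$ with $\beta_i<\beta_*$. Then
$$f(t)=p_{\alpha_*,\beta_*}(t)\,\mathbb E\big[(1-Y/t)^{\alpha_*-1}e^{uY}\mathbf 1_{\{Y<t\}}\big].$$
By (A.1), the density of $Y$ multiplied by $e^{uy}$ decays exponentially. Splitting at $Y=t/2$ shows that the expectation tends to $\mathbb E[e^{uY}]\in(0,\infty)$. Therefore $\log m(t)=ut-\alpha_*\log t+O(1)$.

Since $\log M_a(z)=z-a\log z+O(1)$ as $z\to\infty$, it follows that
$$r_a(t)=u+\frac{(a-\alpha_*)\log t+O(1)}t .$$
So $r_a$ cannot be eventually increasing if $a>\alpha_*$, nor eventually decreasing if $a<\alpha_*$. By (2.4), no $a$ lies strictly between $\alpha_*$ and $\theta(\infty)$. Hence $\theta(\infty)=\alpha_*$. ∎

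**Proof of Proposition 2.5.** Let $\gamma_j$ and $b_j$ be the shapes and scales of $X$. By (A.1), $q$ is $C^2$ on $\mathbb R$ and analytic on $(0,\infty)$, its derivatives decay exponentially, and $q''>0$ just to the right of $0$.

Kwaśnicki (2020, Corollary 1.2) proved that densities of generalized Gamma convolutions are weakly bell-shaped: after convolution with any Gaussian kernel, the $n$th derivative changes sign exactly $n$ times. Letting the Gaussian variance tend to zero shows that $q''$ changes sign at most twice. Since $\int q''=\int tq''(t)\,dt=0$, it changes sign exactly twice, in the order $+,-,+$. Call the two points $\xi_1<\xi_2$. Then $q'(\xi_1)>0>q'(\xi_2)$.

Let $e_j=p_{1,b_j}$ and $Q_j=e_j*q$, so that $Q_j''=e_j*q''$. Clearly $Q_j''(\xi_1)>0$. Since $t\mapsto e_j(\xi_2-t)$ increases on $(0,\xi_2)$,
$$Q_j''(\xi_2)\le e_j(\xi_2-\xi_1)\int_0^{\xi_2}q''=e_j(\xi_2-\xi_1)\,q'(\xi_2)<0 .$$
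Thus $Q_j''$ has the sign of $q'$ at both points.

By (A.2), $tq=\sum_j\gamma_jb_jQ_j$, and we also have $Q_j=q-b_jQ_j'$. Together these give
$$\begin{aligned}(t-\mu_X)q+\sigma_X^2q'&=\sum_j\gamma_jb_j^3Q_j'',\\ q+(t-\mu_X)q'&=-\sum_j\gamma_jb_j^2Q_j'',\\ 2q'+tq''&=\sum_j\gamma_jb_jQ_j''.\end{aligned}$$
Evaluate at $\xi\in\{\xi_1,\xi_2\}$, where $q''=0$. By the third identity, the positive numbers $\pi_j=\gamma_jb_jQ_j''(\xi)/\{2q'(\xi)\}$ sum to one. Put
$$\kappa_r=\sum_j\pi_jb_j^r,\qquad d=\xi-\mu_X,\qquad w=-q(\xi)/q'(\xi).$$
The first two identities read $\sigma_X^2-dw=2\kappa_2$ and $w=d+2\kappa_1$. Hence
$$(d+\kappa_1)^2=\sigma_X^2+\kappa_1^2-2\kappa_2 .$$
Since $0<\kappa_1\le b$ and $\kappa_1^2\le\kappa_2\le b\kappa_1$, the right-hand side lies in $[\sigma_X^2-b^2,\sigma_X^2]$. This gives $-\sigma_X-b\le d\le\sigma_X$.

Finally, suppose $\sigma_X^2\ge2b^2$, so that $|d+\kappa_1|\ge\sqrt{\sigma_X^2-b^2}\ge b$. At $\xi_1$ we have $w<0$, so $d+\kappa_1<0$, and hence $d\le-\sqrt{\sigma_X^2-b^2}$. At $\xi_2$ we have $w>0$, so $d+\kappa_1>-b$. This forces $d+\kappa_1\ge\sqrt{\sigma_X^2-b^2}$, and hence $d\ge\sqrt{\sigma_X^2-b^2}-b$. ∎
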